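# The Worst-Case Cost of Learning a $k$-Partite Graph Laplacian

Claude

*Autonomous unpublished manuscript*

*Abstract*—Requiring a learned graph to be $k$-partite worsens its fit to the data. We determine by how much, for the log-determinant formulation of Pavez, Egilmez and Ortega. Over all similarity matrices, the largest possible increase of the objective is $(4/27+o(1))/k^2$ per vertex as $k\to\infty$. The lower bound comes from disjoint cliques on $3k/2$ vertices. The matching upper bound is constructive and needs no assumption on degrees, weights or condition numbers. It rests on a sharp inequality for greedy coloring of weighted graphs, and on a reweighting scheme that turns this inequality into a likelihood bound. We also prove that the best $k$-partite fit is NP-hard to approximate within $cn/k^2$ on $n$ vertices, for an absolute constant $c>0$ and all large $k$. In contrast, selecting the topology by an exact maximum $k$-cut of the similarity matrix can produce an unbounded error.

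## I. INTRODUCTION

Many operations on graph signals require a partition of the vertices into classes with no internal edges. Two-channel filter banks, for example, require two such classes [2]. A graph estimated from data rarely admits a partition with the desired number of classes, so the partition has to be imposed during estimation. Pavez, Egilmez and Ortega [1] formulated this task as follows.

**Problem 1.** Let $\mathbb L_n^+$ be the set of $n\times n$ positive definite generalized graph Laplacian (GGL) matrices. Given a similarity matrix $\mathbf S$ and $k\ge2$, minimize

$$\mathcal J(\mathbf L)=-\log\det\mathbf L+\operatorname{tr}(\mathbf{SL})$$

over all $\mathbf L\in\mathbb L_n^+$ whose graph $\mathcal G(\mathbf L)$ is $k$-partite.

Their method has two steps. Graph topology inference (GTI) selects a $k$-partite edge set of large total similarity, and graph weight estimation (GWE) minimizes $\mathcal J$ on that set. The guarantee in [1, Theorem 4] involves the discarded similarities and the weights of the unknown optimum. We ask for the best guarantee that depends only on $n$ and $k$.

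Let $\mathbf L^*$ solve Problem 1, and let $\hat{\mathbf L}$ minimize $\mathcal J$ over all of $\mathbb L_n^+$. The cost of the constraint and its worst case per vertex are

$$\mathcal C_k(\mathbf S)=\mathcal J(\mathbf L^*)-\mathcal J(\hat{\mathbf L}),\qquad \rho_k=\sup_{n,\mathbf S}\frac{\mathcal C_k(\mathbf S)}{n}.$$

Our main result is

$$\boxed{\ \rho_k=\Big(\frac4{27}+O(k^{-1/30})\Big)\frac1{k^2}.\ }\tag{1}$$

In particular, every attractive Gaussian Markov random field is within $(2/27+o(1))/k^2$ nats per variable of a $k$-partite one in Kullback–Leibler divergence, and $2/27$ is optimal.

First, in Section IV we find the extremal constant for a combinatorial problem.

**Problem 2.** Given a symmetric nonnegative matrix $\mathbf A$ with zero diagonal, color its indices with $k$ colors so as to minimize the sum of $a_{uv}^2$ over unordered monochromatic pairs.

We prove that the minimum is at most $(4/27+o(1))\|\mathbf A\mathbf 1\|^2/k^2$ (Theorem 1).

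Second, in Section V we transfer this bound to Problem 1 with no loss in the leading constant (Theorem 2). The difficulty is that $\hat{\mathbf L}$ may be nearly singular. Deleting a light edge can then be expensive, and different deletions interact.

Finally, in Section VI we prove the lower bounds. An explicit example attains the constant in (1) (Theorem 3). The order $n/k^2$ remains optimal for efficient algorithms even when they are compared only with $\mathbf L^*$ (Theorem 4). The two-step method has no finite guarantee in terms of $n$ and $k$ (Proposition 2).

Sections II and III cover related work and preliminaries, and Section VII concludes. Auxiliary proofs are in the Appendix.

## II. RELATED WORK

### A. Estimation of structured Laplacians

Existence and optimality conditions for $\hat{\mathbf L}$ are established in [3], [4]. Bipartite approximation guided by the Kullback–Leibler divergence is studied in [5], and bipartite structure is imposed through spectral constraints in [6]. To our knowledge, the order of $\rho_k$ has not been determined in the literature. Table I lists the closest guarantees.

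| Method | Constraint | Bound on excess objective |
|---|---|---|
| Two-step method [1] | $k$-partite, among others | depends on $\mathbf S$ and $\mathbf L^*$ |
| Spectral sparsification [7] | $O(n/\varepsilon^2)$ edges | $\varepsilon^2n$, for $\varepsilon\le1/2$ |
| This paper | $k$-partite | $(4/27+o(1))n/k^2$, sharp |

TABLE I: Guarantees for structured GGL estimation. The first is relative to $\mathbf L^*$, and the others to $\hat{\mathbf L}$.

### B. Approximation of Laplacians

Echave-Sustaeta Rodríguez, Abiad and Röttger [7], [8] apply the sparsifiers of Batson, Spielman and Srivastava [9] to Gaussian models. Like [7], we rescale a GGL matrix to expose a combinatorial Laplacian, and we refit after deleting edges. Their bound for average degree $k$ is of order $n/k$. A uniformly random coloring also loses order $n/k$, already on a perfect matching with correlations $1/2$. Both are larger than (1) by a factor of order $k$.

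Spielman's problem on light vertex subsets [10, Problem 6] concerns spectral control of a single vertex class. Two ideas that we borrow from sparsification are martingales of local reweightings [11] and preservation of weighted degrees [12].

### C. Colorings of weighted graphs

Wilf [13] bounded the chromatic number by one plus the spectral radius. The local search argument of Lovász [14] gives the constant $1/2$ in Problem 2. Partitions of nonnegative matrices in operator norm are studied in [15]. Our hardness proof adapts the vertex replication used by Kann, Khanna, Lagergren and Panconesi [16] for maximum $k$-cut.

## III. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theoretic background

A GGL matrix is symmetric with nonpositive off-diagonal entries. The negative off-diagonal entries are the edges of its graph. We write $\mathbf L'\sqsubseteq\mathbf L$ if $\mathbf L'\in\mathbb L_n^+$ and $\mathcal G(\mathbf L')$ is a subgraph of $\mathcal G(\mathbf L)$. The matrices in $\mathbb L_n^+$ with all edges in $\mathcal E$ form the set $\mathbb L_n^+(\mathcal E)$. The combinatorial Laplacian with edge weights $w$ is $\boldsymbol\Lambda(w)$.

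The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathbf M^{+/2}$ for the square root of the pseudoinverse, $\mathbf 1_u$ for a standard basis vector, and $\mathbf E_{uv}=\mathbf 1_u\mathbf 1_v^T$. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

### B. Similarity matrix

We assume only that $\mathbf S$ is symmetric and that $\hat{\mathbf L}$ exists. This holds whenever $\mathbf S\succeq0$ has positive diagonal and $s_{ij}<\sqrt{s_{ii}s_{jj}}$ for $i\ne j$ [3], [4, Theorem 3.5]. Since $\mathcal J$ is strictly convex and diverges at singular matrices, its sublevel sets in $\mathbb L_n^+$ are then compact. It therefore has a minimizer on every $\mathbb L_n^+(\mathcal E)$.

### C. Analysis of Problem 1

Put $\phi(x)=x-\log(1+x)$. For positive semidefinite matrices with the same kernel, define

$$\mathcal D(\mathbf M',\mathbf M)=\operatorname{tr}\phi\big(\mathbf M^{+/2}(\mathbf M'-\mathbf M)\mathbf M^{+/2}\big).$$

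This quantity depends only on the generalized eigenvalues of the two quadratic forms modulo their kernel, so it is invariant under invertible congruences. For positive definite matrices it equals $\operatorname{tr}(\mathbf M^{-1}\mathbf M')-\log\det(\mathbf M^{-1}\mathbf M')-n$, which is twice a Gaussian Kullback–Leibler divergence.

**Lemma 1.**

1. *If $\mathbf L_1$ minimizes $\mathcal J$ on $\mathbb L_n^+(\mathcal E)$ and $\mathbf L_2\sqsubseteq\mathbf L_1$, then $\mathcal J(\mathbf L_2)-\mathcal J(\mathbf L_1)=\mathcal D(\mathbf L_2,\mathbf L_1)$.*
2. *If $\mathbf C\succeq0$, then $\mathcal D(\mathbf M'+\mathbf C,\mathbf M+\mathbf C)\le\mathcal D(\mathbf M',\mathbf M)$.*
3. *A positive diagonal congruence takes any $\mathbf L\in\mathbb L_n^+$ to the form $\boldsymbol\Lambda(w)+\mathbf V$, with $\mathbf V\succ0$ diagonal.*

**Lemma 2.** *Every $\mathbf L\in\mathbb L_n^+$ has some $\mathbf L'\sqsubseteq\mathbf L$ with acyclic graph and $\mathcal D(\mathbf L',\mathbf L)\le n$.*

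Both lemmas follow from standard arguments, given in Appendix A.

### D. Proposed algorithm

The algorithm colors most vertices with most of the colors. The remaining vertices receive a separate, smaller palette. To approximate Problem 1, it is run on $\mathbf L=\hat{\mathbf L}$. Below, $k_0$ is a large absolute constant.

---

**Algorithm 1** $k$-partite approximation

**Require:** $\mathbf L\in\mathbb L_n^+$ and $k\ge2$.

1. If $k<k_0$, return the matrix of Lemma 2.
2. Set $k'=\lceil k^{29/30}\rceil$ and $q=k-k'$. Use Proposition 1 to find $\mathbf L'\sqsubseteq\mathbf L$ whose graph is $q$-partite after removal of a small vertex set $\mathcal B$.
3. (GWE) Let $\mathbf L_1$ minimize $\mathcal D(\mathbf L_1,\mathbf L)$ subject to $\mathbf L_1\sqsubseteq\mathbf L'$.
4. Rescale $\mathbf L_1$ to $\boldsymbol\Lambda(w)+\mathbf V$. Let $\mathbf M$ be the Laplacian of the edges inside $\mathcal B$ plus the restriction of $\mathbf V$ to $\mathcal B$.
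5. If $\mathcal B\neq\emptyset$, replace the summand $\mathbf M$ by the output of Algorithm 1 on $(\mathbf M,k')$. Undo the rescaling and return the result.

---

The recursion has depth $O(1+\log\log k)$. Each level uses a linear program, a sparsifier, an eigendecomposition, a GWE solve, and an expected polynomial number of further arithmetic operations. We treat these computations as exact.

## IV. ANALYSIS OF PROBLEM 2

The constant $4/27$ comes from the following scalar inequality.

**Lemma 3.** *If $Y,Y'$ are independent copies of a bounded nonnegative random variable and $a>0$, then*

$$\tfrac12\,\mathbb E\min\{a^2,|Y-Y'|\}\le a\sqrt{\tfrac4{27}\,\mathbb EY}.$$

*Proof.* See Appendix B. □

Equality holds when $Y=a^2$ with probability $1/3$ and $Y=0$ otherwise.

### A. Loads under random arrivals

From the viewpoint of one vertex, a sequential coloring places its neighbors into bins. We need a bound that holds however those neighbors are colored.

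Consider items of sizes $a_1,\dots,a_m>0$, with total size $\sigma$ and independent uniform arrival times $t_i\in[0,1]$. They are assigned to $q$ bins by any measurable rule, which may use all arrival times and further randomness. The *load* of a bin at time $t$ is the sum of $a_i^2$ over its items with $t_i<t$.

**Lemma 4.** *Let $1\le Q\le q$, and let $h(t)$ be the $Q$-th largest load at time $t$. Then $h(t)\le\sigma^2/Q^2$, and*

$$\mathbb E\int_0^1h(t)\,dt\le\Big(\frac4{27}+\frac4{\sqrt Q}\Big)\frac{\sigma^2}{Q^2}.$$

*Proof.* One of the $Q$ most loaded bins has total size at most $\sigma/Q$. Hence $h(t)\le H:=\sigma^2/Q^2$.

The arrival times are distinct almost surely. Stack the items of each bin in order of arrival, starting at height zero, so that item $i$ occupies a half-open interval $I_i$ of length $a_i^2$.

Fix $t$ and $0\le y<h(t)$. At least $Q$ items with $y\in I_i$ arrive before $t$. When any of the first $Q$ of them arrives, fewer than $Q$ bins have load above $y$, so $h(t_i)\le y$. Thus $y$ lies in at least $Q$ of the sets $I_i\cap[h(t_i),h(t))$. Integrating over $y$ gives

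$$Qh(t)\le\sum_i\min\{a_i^2,(h(t)-h(t_i))_+\}.\tag{2}$$

We next replace each $t_i$ by an average. Since $h$ depends on the arrival times, this requires a uniform estimate. Observe that

$$\min\{a_i^2,(h(t)-h(t'))_+\}=\int_0^H\mathbb 1[b<a_i^2]\;\mathbb 1[h(t')<h(t)-b]\,db.$$

As $h$ is nondecreasing, the condition on $t'$ defines an initial segment of $[0,1]$. Averaging therefore changes the right side of (2) by at most

$$R=\int_0^H\sup_I\Big|\sum_{i:\,a_i^2>b}\big(\mathbb 1[t_i\in I]-|I|\big)\Big|\,db,$$

where $I$ ranges over initial segments.

For a sum of $N$ terms, the Dvoretzky–Kiefer–Wolfowitz inequality [17] says that this supremum exceeds $x\sqrt N$ with probability at most $2e^{-2x^2}$. Its mean is thus at most $\frac32\sqrt N$. Here $N\le\sigma/\sqrt b$, so

$$\mathbb ER\le2\sqrt\sigma\,H^{3/4}=2\sigma^2Q^{-3/2}.$$

Put $\bar h=\int_0^1h$. Integrate (2) over $t$. For each realization of $h$, apply Lemma 3 to its value at a uniform point. This gives

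$$Q\bar h\le\sum_i\frac12\iint\min\{a_i^2,|h(t)-h(t')|\}\,dt\,dt'+R\le\sigma\sqrt{4\bar h/27}+R.$$

By the arithmetic–geometric mean inequality, $\bar h\le\frac12\bar h+\frac2{27}\sigma^2/Q^2+R/Q$. Taking expectations completes the proof. □

### B. A sharp coloring inequality

**Theorem 1.** *The minimum in Problem 2 is at most*

$$\Big(\frac4{27}+\frac4{\sqrt k}\Big)\frac{\|\mathbf A\mathbf 1\|^2}{k^2}.$$

*The leading constant is best possible.*

*Proof.* Give the vertices independent uniform arrival times. When $v$ arrives, define the load of a color as the sum of $a_{uv}^2$ over earlier vertices $u$ of that color. Give $v$ a least loaded color, breaking ties by index. The objective is the sum of the loads paid.

Fix $v$ and run the same process without $v$. Regard its neighbors as items of sizes $a_{uv}$, and let $h$ be the function of Lemma 4 with $Q=k$. The two processes agree before $t_v$, so $v$ pays $h(t_v)$. Since $t_v$ is independent of $h$, the expected payment is $\mathbb E\int h$. Summing Lemma 4 over $v$ proves the bound.

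For sharpness, take the adjacency matrix of the complete graph on $m=\lceil3k/2\rceil$ vertices. Every coloring has at least $m-k$ monochromatic pairs, while $\|\mathbf A\mathbf 1\|^2=m(m-1)^2$. □

## V. ANALYSIS OF ALGORITHM 1

### A. Removing dominant weights

We first reduce a limited number of weights so that no edge carries much of the degree of either endpoint.

**Lemma 5.** *Given edge weights $w^0\ge0$ on $n$ vertices and $0<\delta<1$, there are weights $0\le w\le w^0$, with degrees $d_u=\sum_vw_{uv}$, such that*

$$w_{uv}\le\delta\min\{d_u,d_v\}\quad\text{for all }u,v,\tag{3}$$

*and $w_e\ne w_e^0$ for at most $n/\delta$ edges.*

*Proof.* Maximize $\sum_ew_e$ subject to $0\le w\le w^0$ and (3). This is a feasible, bounded linear program. Let $\mathcal V_+$ and $\mathcal V_0$ be the vertices of positive and zero degree at the optimum.

Increasing one weight relaxes the constraints on all other edges. Hence an edge inside $\mathcal V_+$ with $w_e<w_e^0$ has $w_e=\delta d_u$ at some endpoint $u$. There are at most $|\mathcal V_+|/\delta$ such edges.

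Every nonempty $\mathcal Z\subseteq\mathcal V_0$ contains a vertex with fewer than $1/\delta$ neighbors in $\mathcal Z\cup\mathcal V_+$, in the graph of $w^0$. Otherwise we could give all edges from $\mathcal Z$ to $\mathcal Z\cup\mathcal V_+$ the same small positive weight, contradicting optimality. Removing such vertices one at a time shows that at most $|\mathcal V_0|/\delta$ edges meet $\mathcal V_0$. □

### B. Coloring almost all vertices

**Proposition 1.** *Let $q$ exceed a sufficiently large absolute constant, and put $\epsilon=q^{-1/10}$. For every $\mathbf L\in\mathbb L_n^+$, a randomized construction gives $\mathbf L'\sqsubseteq\mathbf L$ and a set $\mathcal B$ of at most $30\epsilon n$ vertices, such that $\mathcal G(\mathbf L')-\mathcal B$ is $q$-partite and*

$$\mathbb E\,\mathcal D(\mathbf L',\mathbf L)\le\Big(\frac4{27}+O(\epsilon)\Big)\frac n{q^2}.$$

*Proof.* Set $\delta=\epsilon^8$ and $K=\lceil\epsilon q\rceil$, so that $K\ge\epsilon^{-9}$.

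*1) Normalization:* By Lemmas 1(3) and 5, we may assume $\mathbf L=\boldsymbol\Lambda(w)+\mathbf C$, where $w$ satisfies (3) and $\mathbf C\in\mathbb L_n^+$ has at most $n/\delta$ edges. We will change only $w$. The edges with $w_e>0$ and their endpoints form the *core*. The auxiliary matrices below are indexed by core vertices, and edge sums run over core edges.

Define

$$p_{uv}=w_{uv}/d_u,\qquad a_{uv}=\sqrt{p_{uv}p_{vu}},\qquad\sigma_v=\sum_ua_{uv}.$$

The symmetric matrix $\mathbf A=(a_{uv})$ is similar to the stochastic matrix $(p_{uv})$, whose entries are at most $\delta$. Therefore

$$\sum_v\sigma_v^2=\|\mathbf A\mathbf 1\|^2\le n,\qquad\|\mathbf A\|_F^2\le\delta n.\tag{4}$$

Put $\mathbf N=\mathbf I-\mathbf A$. For $e=uv$, let

$$\mathbf b_e=\sqrt{p_{uv}}\,\mathbf 1_u-\sqrt{p_{vu}}\,\mathbf 1_v,\qquad\mathbf x_e=\mathbf N^{+/2}\mathbf b_e,\qquad\mathbf X_e=\mathbf x_e\mathbf x_e^T.$$

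Then $\sum_e\mathbf b_e\mathbf b_e^T=\mathbf N$, and $\sum_e\mathbf X_e=\boldsymbol\Pi$ is the projection onto the range of $\mathbf N$. For any new core weights $\tilde w$ that preserve the kernel, congruence invariance gives

$$\mathcal D(\boldsymbol\Lambda(\tilde w),\boldsymbol\Lambda(w))=\operatorname{tr}\phi\Big(\sum_e(\tilde w_e/w_e-1)\mathbf X_e\Big).\tag{5}$$

If $\nu_i$ are the eigenvalues of $\mathbf N$, then

$$\sum_e\|\mathbf x_e-\mathbf b_e\|^2=\sum_{\nu_i>0}(1-\sqrt{\nu_i})^2\le\sum_i(1-\nu_i)^2\le\delta n.$$

Both $\sum_e\|\mathbf x_e\|^2$ and $\sum_e\|\mathbf b_e\|^2$ are at most $n$. Cauchy–Schwarz now yields

$$\sum_e\|\mathbf X_e-\mathbf b_e\mathbf b_e^T\|_F\le\sum_e\|\mathbf x_e-\mathbf b_e\|\,(\|\mathbf x_e\|+\|\mathbf b_e\|)\le2\epsilon^4n.\tag{6}$$

*2) Degree compensation:* Deleting an edge changes two diagonal entries as well as two off-diagonal entries. We cancel the diagonal change using edges to a reserved set.

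Put each core vertex into $\mathcal U$ independently with probability $\epsilon$, and let $\pi_u=\sum_{z\in\mathcal U}p_{uz}$. This has mean $\epsilon$ and variance at most $\epsilon\delta$, so $\Pr(\pi_u<\epsilon/2)\le4\epsilon^7$. Let $\mathcal V_1$ consist of the core vertices outside $\mathcal U$ with $\pi_u\ge\epsilon/2$.

The expected number of core vertices outside $\mathcal V_1$ is at most $2\epsilon n$. Resample until this number is at most $4\epsilon n$, and fix $\mathcal U$ from now on.

For $u\in\mathcal V_1$, define $\mathbf Y_u=\pi_u^{-1}\sum_{z\in\mathcal U}\mathbf X_{uz}$. Different vertices $u$ use disjoint sets of edges, so

$$\sum_{u\in\mathcal V_1}\mathbf Y_u\preceq(2/\epsilon)\mathbf I.\tag{7}$$

The matrix $\sum_{z\in\mathcal U}\mathbf b_{uz}\mathbf b_{uz}^T-\pi_u\mathbf E_{uu}$ has squared Frobenius norm $\sum_{z\in\mathcal U}(2a_{uz}^2+p_{zu}^2)$. These squared norms sum over $u$ to at most $3\delta n$. Together with (6) and Cauchy–Schwarz, this gives

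$$\sum_{u\in\mathcal V_1}\|\mathbf Y_u-\mathbf E_{uu}\|_F\le\frac2\epsilon(2+\sqrt3)\epsilon^4n\le8\epsilon^3n.$$

For a core edge $e=uv$ inside $\mathcal V_1$, define $\mathbf Z_e$ and $\mathbf R_e$ by

$$\mathbf Z_e=\mathbf X_e-p_{uv}\mathbf Y_u-p_{vu}\mathbf Y_v=-a_{uv}(\mathbf E_{uv}+\mathbf E_{vu})+\mathbf R_e.\tag{8}$$

Since $\sum_vp_{uv}=1$, the preceding estimate and (6) imply

$$\sum_e\|\mathbf R_e\|_F\le10\epsilon^3n.\tag{9}$$

*3) Exceptional vertices:* By [9, Theorem 1.1] with parameter $9$, there are weights $w^H\ge0$ on at most $9n$ core edges such that

$$\boldsymbol\Lambda(w)\preceq\boldsymbol\Lambda(w^H)\preceq4\boldsymbol\Lambda(w).$$

Call these edges and the edges of $\mathbf C$ *protected*. There are at most $2\epsilon^{-8}n$ of them. Let $\mathcal B$ consist of:

- the core vertices outside $\mathcal V_1$, at most $4\epsilon n$ in number;
- the vertices with $\sum_{e\ni v}\|\mathbf R_e\|_F>\epsilon^2$, at most $20\epsilon n$ by (9);
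- the vertices on more than $K$ protected edges, at most $4\epsilon n$;
- the vertices with $\sigma_v>1/\epsilon$, at most $\epsilon^2n$ by (4).

Thus $|\mathcal B|\le30\epsilon n$. All other vertices, whether or not in the core, are called *good*.

*4) Coloring and reweighting:* Process the good vertices in order of independent uniform arrival times. When $v$ arrives, let $\mathcal E_{v,c}$ be its core edges to earlier good vertices of color $c\in\{1,\dots,q\}$. The load of $c$ is $\sum_{e\in\mathcal E_{v,c}}a_e^2$. Let $h_v$ be the $3K$-th smallest load.

Start with the $3K$ least loaded colors. Discard those used by earlier protected neighbors of $v$, and those with $\sum_{e\in\mathcal E_{v,c}}\|\mathbf R_e\|_F>\epsilon^2/K$. Each rule discards at most $K$ colors. Let $\mathcal K_v$ consist of $K$ survivors, with all ties and selections resolved by color index. Choose the color $c(v)$ uniformly from $\mathcal K_v$, using a random seed private to $v$. No protected edge becomes monochromatic.

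For $e\in\mathcal E_{v,c}$, put

$$\eta_e=\begin{cases}-1,&c=c(v),\\ 1/(K-1),&c\in\mathcal K_v\setminus\{c(v)\},\\ 0,&c\notin\mathcal K_v.\end{cases}$$

After all good vertices are colored, set

$$\eta_{uz}=-\pi_u^{-1}\sum_{v\text{ good}}p_{uv}\eta_{uv}\qquad(u\text{ good},\ z\in\mathcal U)$$

on the core edges to $\mathcal U$. These values are at least $-2/(\epsilon(K-1))\ge-1$. On all remaining core edges, set $\eta_e=0$. Define

$$\tilde w_e=(1+\eta_e)w_e+q^{-3}w_e^H,\qquad\mathbf L'=\boldsymbol\Lambda(\tilde w)+\mathbf C.$$

The new weights are nonnegative, and $\mathbf L'$ has no monochromatic edge between good vertices. The term involving $w^H$ ensures that $\boldsymbol\Lambda(\tilde w)$ and $\boldsymbol\Lambda(w)$ have the same kernel. It remains to bound the divergence.

*5) Second moment:* Put $\mathbf Z_{v,c}=\sum_{e\in\mathcal E_{v,c}}\mathbf Z_e$. By construction,

$$\boldsymbol\Delta:=\sum_e\eta_e\mathbf X_e=\sum_{v\text{ good}}\boldsymbol\Delta_v,\qquad
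\boldsymbol\Delta_v=\frac K{K-1}\Big(\frac1K\sum_{c\in\mathcal K_v}\mathbf Z_{v,c}-\mathbf Z_{v,c(v)}\Big).$$

Given the arrival times, the $\boldsymbol\Delta_v$ are martingale differences. By (8), every $c\in\mathcal K_v$ satisfies

$$\|\mathbf Z_{v,c}\|_F\le\sqrt{2h_v}+\epsilon/q.\tag{10}$$

The load $h_v$ is the $Q$-th largest, where $Q=q-3K+1=(1-O(\epsilon))q$. Rerun the coloring without the arrival of $v$, keeping all other times and seeds and all data from steps 1–3. The two runs agree before $t_v$. As in Theorem 1, Lemma 4 therefore gives

$$\mathbb Eh_v\le\big(\tfrac4{27}+O(\epsilon)\big)\sigma_v^2/q^2.$$

The square of the right side of (10) is at most $2(1+\epsilon)h_v+2\epsilon/q^2$. Orthogonality of martingale differences and (4) now imply

$$\mathbb E\operatorname{tr}\boldsymbol\Delta^2\le\Big(\frac K{K-1}\Big)^2\sum_v\mathbb E\big(\sqrt{2h_v}+\epsilon/q\big)^2\le\Big(\frac8{27}+O(\epsilon)\Big)\frac n{q^2}.\tag{11}$$

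*6) Higher moments:* We prove a fourth-moment estimate of the noncommutative Burkholder type [18] directly. Condition on the arrival times. Since $h_v\le\sigma_v^2/Q^2$ and $\sigma_v\le1/\epsilon$, (10) gives $\|\boldsymbol\Delta_v\|=O(\epsilon^9)$.

Write $\mathbf Z_{v,c}=\mathbf P-\mathbf P'$, where $\mathbf P$ collects the $\mathbf X$ terms and $\mathbf P'$ the $\mathbf Y$ terms. We have $0\preceq\mathbf P\preceq\mathbf I$ and, by (7), $0\preceq\mathbf P'\preceq(2/\epsilon)\mathbf I$. Thus

$$\mathbf Z_{v,c}^2\preceq2\mathbf P^2+2\mathbf P'^2\preceq2\mathbf P+(4/\epsilon)\mathbf P'.$$

It follows that

$$\mathbb E[\boldsymbol\Delta_v^2\mid\text{past}]\preceq\frac4K\sum_{c\in\mathcal K_v}\mathbf Z_{v,c}^2\preceq\mathbf W_v:=\frac4K\sum_{u\text{ before }v}\Big(2\mathbf X_{uv}+\frac4\epsilon(p_{uv}\mathbf Y_u+p_{vu}\mathbf Y_v)\Big).$$

The matrices $\mathbf W_v$ do not depend on the colors, and

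$$\sum_v\mathbf W_v\preceq\frac4K\Big(2+\frac8{\epsilon^2}\Big)\mathbf I\preceq40\epsilon^7\mathbf I.$$

For symmetric $\mathbf T,\mathbf F$, Cauchy–Schwarz gives $\operatorname{tr}(\mathbf{TFTF})\le\operatorname{tr}\mathbf T^2\mathbf F^2$ and $2\operatorname{tr}\mathbf{TF}^3\le\operatorname{tr}\mathbf T^2\mathbf F^2+\operatorname{tr}\mathbf F^4$. Expanding the fourth power, we obtain

$$\operatorname{tr}(\mathbf T+\mathbf F)^4\le\operatorname{tr}\mathbf T^4+4\operatorname{tr}\mathbf T^3\mathbf F+8\operatorname{tr}\mathbf T^2\mathbf F^2+3\operatorname{tr}\mathbf F^4.$$

Apply this with $\mathbf F=\boldsymbol\Delta_v$ and $\mathbf T$ the sum of the earlier increments. The term linear in $\mathbf F$ has mean zero, and $\mathbb E\mathbf T^2\preceq\mathbb E\boldsymbol\Delta^2$ by the martingale property. Summing over $v$ gives

$$\mathbb E\operatorname{tr}\boldsymbol\Delta^4\le8\operatorname{tr}\Big(\mathbb E\boldsymbol\Delta^2\sum_v\mathbf W_v\Big)+O(\epsilon^{18})\,\mathbb E\operatorname{tr}\boldsymbol\Delta^2=O(\epsilon^7)\,\mathbb E\operatorname{tr}\boldsymbol\Delta^2.$$

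Remove the conditioning. By Cauchy–Schwarz and (11),

$$\mathbb E\operatorname{tr}|\boldsymbol\Delta|^3=O(\epsilon^{7/2})\,n/q^2.\tag{12}$$

*7) The divergence:* Let $\lambda_i$ be the ordered eigenvalues of $\boldsymbol\Delta$ on the range of $\boldsymbol\Pi$. They are at least $-1$, because every $\eta_e\ge-1$. The matrix in (5) is $\boldsymbol\Delta+q^{-3}\mathbf H$ with $\boldsymbol\Pi\preceq\mathbf H\preceq4\boldsymbol\Pi$. Its ordered eigenvalues $\tilde\lambda_i$ on that range lie in $[\lambda_i+q^{-3},\lambda_i+4q^{-3}]$, so

$$\phi(\tilde\lambda_i)\le4q^{-3}+\lambda_i-\log(1+\lambda_i+q^{-3})\le4q^{-3}+\tfrac12\lambda_i^2+24(\log q)|\lambda_i|^3.$$

For $\lambda_i\ge-1/2$, the last step uses $\phi(x)\le x^2/2+|x|^3$. For $\lambda_i<-1/2$, it uses $-\log(1+\lambda_i+q^{-3})\le3\log q$.

Summing over $i$ and applying Lemma 1(2), (5), (11) and (12) proves the proposition. □

### C. The upper bound

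**Theorem 2.** *There is an absolute constant $C$ such that, for all $n$, all $k\ge2$ and all $\mathbf L\in\mathbb L_n^+$, Algorithm 1 returns $\mathbf L^\#\sqsubseteq\mathbf L$ with $k$-partite graph and*

$$\mathbb E\,\mathcal D(\mathbf L^\#,\mathbf L)\le\Big(\frac4{27}+Ck^{-1/30}\Big)\frac n{k^2}.$$

*When $\mathbf L=\hat{\mathbf L}$, the same quantity bounds both $\mathcal C_k(\mathbf S)$ and $\mathbb E\mathcal J(\mathbf L^\#)-\mathcal J(\mathbf L^*)$.*

*Proof.* We use induction on $k$. Let $g_k$ be the supremum of $k^2\,\mathbb E\mathcal D(\mathbf L^\#,\mathbf L)/n$ over all inputs. For $k<k_0$, the output is a forest and $g_k\le k_0^2$ by Lemma 2.

Let $k\ge k_0$, and work in the scaling of step 4 of the algorithm. The matrix $\mathbf L_1-\mathbf M$ is a positive semidefinite GGL matrix with no edge inside $\mathcal B$. Both $\mathbf M$ and its replacement $\mathbf M'$ are positive definite on the coordinates in $\mathcal B$. Hence $\mathbf L^\#\sqsubseteq\mathbf L_1$. Its graph is $k$-partite, using $q$ colors outside $\mathcal B$ and $k'$ other colors inside.

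Apply Lemma 1(1) with $\mathbf S=\mathbf L^{-1}$, followed by Lemma 1(2):

$$\mathcal D(\mathbf L^\#,\mathbf L)=\mathcal D(\mathbf L_1,\mathbf L)+\mathcal D(\mathbf L^\#,\mathbf L_1)\le\mathcal D(\mathbf L',\mathbf L)+\mathcal D(\mathbf M',\mathbf M).$$

Proposition 1 gives

$$g_k\le\Big(\frac4{27}+O(q^{-1/10})\Big)\frac{k^2}{q^2}+30q^{-1/10}\frac{k^2}{k'^2}\,g_{k'}\le\frac4{27}+C_1k^{-1/30}(1+g_{k'})$$

for an absolute constant $C_1$. Choose $k_0$ so that, for all $k\ge k_0$, Proposition 1 applies, $2\le k'<k$, and $C_1k^{-1/30}\le1/2$. Induction then gives $g_k\le k_0^2$ for every $k$. Substituting this back proves the first claim.

Finally, Lemma 1(1) gives

$$\mathcal D(\mathbf L^\#,\hat{\mathbf L})=\big(\mathcal J(\mathbf L^\#)-\mathcal J(\mathbf L^*)\big)+\mathcal C_k(\mathbf S),$$

and both terms are nonnegative. □

## VI. LIMITS OF GRAPH TOPOLOGY INFERENCE

### A. Arbitrary algorithms

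**Theorem 3.** *Put $m=\lceil3k/2\rceil$ and $f=\sqrt{2(m-k)}/(m+1)$. Let $\mathbf S$ be block diagonal, with $\lfloor n/m\rfloor$ blocks $\mathbf I_m+\mathbf{11}^T$ and an identity block on the remaining coordinates. If $\mathbf L\in\mathbb L_n^+$ and $\mathcal G(\mathbf L)$ has no clique on $k+1$ vertices, then*

$$\mathcal J(\mathbf L)-\mathcal J(\hat{\mathbf L})\ge\Big\lfloor\frac nm\Big\rfloor\frac{m-k}{(m+1)^2(1+f)}.$$

*When $m$ divides $n$, the right side is $(4/27-O(k^{-1/2}))\,n/k^2$.*

*Proof.* The inverse of $\mathbf I_m+\mathbf{11}^T$ is the GGL matrix $\mathbf I_m-\mathbf{11}^T/(m+1)$, so $\hat{\mathbf L}=\mathbf S^{-1}$. By Fischer's determinant inequality, zeroing the entries of $\mathbf L$ between blocks does not increase $\mathcal J$. It therefore suffices to treat $n=m$.

The graph has at least $m-k$ nonadjacent pairs. Otherwise, removing one vertex from each such pair would leave a clique on more than $k$ vertices. Hence $\|\mathbf L-\hat{\mathbf L}\|_F\ge f$.

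Since $\mathbf S\succeq\mathbf I$, the matrix $\boldsymbol\Delta=\mathbf S^{1/2}(\mathbf L-\hat{\mathbf L})\mathbf S^{1/2}$ also has Frobenius norm at least $f$. Using $\phi(x)\ge x^2/(2+2|x|)$, we obtain

$$\mathcal J(\mathbf L)-\mathcal J(\hat{\mathbf L})=\operatorname{tr}\phi(\boldsymbol\Delta)\ge\frac{\|\boldsymbol\Delta\|_F^2}{2+2\|\boldsymbol\Delta\|_F}\ge\frac{f^2}{2+2f}.\qquad\square$$

Theorems 2 and 3 together give the main result.

**Corollary 1.** *Equation (1) holds. It also holds for every graph family that contains all $k$-partite graphs and contains no graph with a clique on $k+1$ vertices.*

### B. Polynomial-time algorithms

Theorem 3 compares with $\hat{\mathbf L}$, whereas [1, Theorem 4] compares with $\mathbf L^*$. For that benchmark the obstruction is computational.

**Theorem 4.** *There are absolute constants $c>0$ and $k_1$ with the following property. For every fixed $k\ge2$ that is even or at least $k_1$, it is NP-hard to estimate $\mathcal J(\mathbf L^*)$ within $cn/k^2$. This holds even when $\mathbf S$ is rational, $\mathbf S^{-1}\in\mathbb L_n^+$, and $\mathbf S$ has condition number at most $2$.*

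*Proof.* Let $G$ be a cubic graph on $N$ vertices, and let $\beta(G)$ be the least number of edges left uncut by a bipartition. For some absolute $c_0>0$, estimating $\beta(G)$ within $c_0N$ is NP-hard [19].

Put $r=\lfloor k/2\rfloor$ and $\alpha=\tau/(5r)$, where $\tau\le1/10$ is a small positive rational constant. Replace each vertex of $G$ by a group of $r$ vertices, so that $n=rN$. Let $\mathbf A$ have entry $2\alpha$ for distinct vertices in the same group, $\alpha$ for vertices in adjacent groups, and zero otherwise. Its row sums are at most $\tau$. Set $\mathbf S=(\mathbf I-\mathbf A)^{-1}$, which has the stated properties.

Fix a $k$-coloring $\chi$, and let $\mathbf A_\chi$ retain only the monochromatic entries of $\mathbf A$. We claim that the least excess objective among GGL matrices compatible with $\chi$ is

$$\big(\tfrac12+O(\tau)\big)\|\mathbf A_\chi\|_F^2.\tag{13}$$

For the upper bound, take $\mathbf L=\mathbf I-\mathbf A+\mathbf A_\chi$. Its excess is $\operatorname{tr}\phi(\mathbf S^{1/2}\mathbf A_\chi\mathbf S^{1/2})$. This has the form (13), because $\|\mathbf A_\chi\|\le\tau$ and $\|\mathbf S-\mathbf I\|=O(\tau)$.

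For the lower bound, every compatible $\mathbf L$ has $\operatorname{tr}(\mathbf A_\chi\mathbf L)=0$. As $\mathbf S-\mathbf A_\chi\succ0$, it follows that $\mathcal J(\mathbf L)\ge n+\log\det(\mathbf S-\mathbf A_\chi)$. With $\mathbf T=\mathbf S^{-1/2}\mathbf A_\chi\mathbf S^{-1/2}$, the excess is at least

$$\log\det(\mathbf I-\mathbf T)=-\operatorname{tr}\mathbf T-\operatorname{tr}\phi(-\mathbf T)=\|\mathbf A_\chi\|_F^2-\big(\tfrac12+O(\tau)\big)\|\mathbf A_\chi\|_F^2.$$

This proves (13).

Let $x_{uj}$ count the vertices of color $j$ in group $u$. Each group lies on three edges of $G$, and pairs within a group have squared weight $4\alpha^2$. Therefore

$$\frac{\|\mathbf A_\chi\|_F^2}{2\alpha^2}\ge\sum_{uv\in E(G)}\sum_{j=1}^k\binom{x_{uj}+x_{vj}}2
=\frac12\sum_{j=1}^k\sum_{uv\in E(G)}(x_{uj}+x_{vj}-1)^2-\frac{3N}4(k-2r).$$

For each $j$, every edge not cut by $\{u:x_{uj}\ge1\}$ contributes at least one to the inner sum. The right side is thus at least $r\beta(G)-\frac34N(k-2r)$.

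Conversely, take an optimal bipartition of $G$ and give its two sides disjoint palettes of $r$ colors. Use each color of the appropriate palette once per group. The left side then equals $r\beta(G)$. Combining these bounds with (13) gives

$$\Big|\frac{\mathcal C_k(\mathbf S)}{\alpha^2r}-\beta(G)\Big|=O\Big(\tau+\frac{k-2r}k\Big)N.$$

Choose $\tau$ and $k_1$ so that this error is at most $c_0N/3$. The value $\mathcal J(\hat{\mathbf L})=n+\log\det\mathbf S$ is computable to the required precision in polynomial time. Moreover, $\alpha^2rN\ge4\tau^2n/(25k^2)$. Hence $c=c_0\tau^2/25$ suffices. □

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can therefore always return a feasible matrix within $cn/k^2$ of the optimum. By Markov's inequality, the same conclusion holds for the expected error of randomized algorithms, with a smaller constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

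### C. Maximum $k$-cut

The GTI rules $(A_1)$ and $(A_2)$ of [1] maximize the retained similarity, before and after normalizing the diagonal. They coincide in the following example.

**Proposition 2.** *For every $k\ge2$, the error of the two-step method with an exact maximum $k$-cut is unbounded over $2k\times2k$ correlation matrices with positive entries.*

*Proof.* Let $\mathbf f_0,\dots,\mathbf f_k$ be orthonormal. For small $\vartheta>0$, let $\mathbf S$ be the Gram matrix of the $k$ pairs

$$\cos\vartheta\,\mathbf f_0\pm\sin\vartheta\,\mathbf f_1,\qquad\tfrac45\mathbf f_0\pm\tfrac35\mathbf f_i\quad(2\le i\le k).$$

Maximizing the cut is equivalent to minimizing $\Phi$, the sum of the squared norms of the $k$ class sums.

Consider first $\vartheta=0$. The partition into these pairs has value $\Phi_0=4+(k-1)(8/5)^2$. By Cauchy–Schwarz, the $\mathbf f_0$ coordinate contributes at least $\Phi_0-4/25$ to every partition. Splitting a pair with $i\ge2$ contributes a further $18/25$, so no optimal partition does so.

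There remain $k+1$ objects, of lengths $1,1,8/5,\dots,8/5$, to place in $k$ classes. The unique best choice joins only the first two. The partition into pairs is thus uniquely optimal, and remains so for small $\vartheta>0$.

All retained correlations are at most $4/5$. With $\boldsymbol\Sigma_0=\frac15\mathbf I+\frac45\mathbf{11}^T$, every GGL matrix on the retained edges satisfies $\operatorname{tr}(\mathbf{SL})\ge\operatorname{tr}(\boldsymbol\Sigma_0\mathbf L)$. The output therefore has objective at least $n+\log\det\boldsymbol\Sigma_0$, independently of $\vartheta$.

The graph consisting of the single edge in the first pair is feasible. It attains $n+\log\sin^2(2\vartheta)$, which tends to $-\infty$ as $\vartheta\to0$. □

## VII. CONCLUSION

Imposing a $k$-partite topology costs $(4/27+o(1))/k^2$ per vertex in the worst case, and cliques on $3k/2$ vertices are asymptotically extremal. The bound is attained by coloring the unconstrained estimate, while a maximum $k$-cut of the similarity matrix has no comparable guarantee.

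The sharp constant is asymptotic in $k$, and we have not optimized the rate of convergence. The exact value of $\rho_k$ for small $k$, including the bipartite case, remains open. So does the best constant for polynomial-time approximation relative to $\mathbf L^*$, for which our results determine only the order.

# APPENDIX

## A. Properties of GGL matrices

*Proof of Lemma 1.* (1) The matrix $\mathbf L_1+t(\mathbf L_2-\mathbf L_1)$ is feasible for small $t$ of either sign. Optimality gives $\operatorname{tr}((\mathbf S-\mathbf L_1^{-1})(\mathbf L_2-\mathbf L_1))=0$, and substitution in $\mathcal J$ proves the identity.

(2) Put $\boldsymbol\Delta=\mathbf M^{+/2}(\mathbf M'-\mathbf M)\mathbf M^{+/2}$ and $\mathbf T=(\mathbf M+\mathbf C)^{+/2}\mathbf M^{1/2}$. Then $\|\mathbf T\|\le1$, and the left side is $\operatorname{tr}\phi(\mathbf T\boldsymbol\Delta\mathbf T^T)$.

Let $(\lambda_j,\mathbf f_j)$ and $(\lambda_i',\mathbf g_i)$ be orthonormal eigensystems of $\boldsymbol\Delta$ and $\mathbf T\boldsymbol\Delta\mathbf T^T$. The numbers $c_{ij}=(\mathbf g_i^T\mathbf T\mathbf f_j)^2$ have row and column sums at most one, and $\lambda_i'=\sum_jc_{ij}\lambda_j$. Since $\phi$ is convex and nonnegative with $\phi(0)=0$,

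$$\sum_i\phi(\lambda_i')\le\sum_{i,j}c_{ij}\phi(\lambda_j)\le\sum_j\phi(\lambda_j).$$

(3) The inverse of $\mathbf L$ is entrywise nonnegative [1, Theorem 5] and has positive diagonal. Thus $\boldsymbol\xi=\mathbf L^{-1}\mathbf 1$ is positive. The matrix $\operatorname{diag}(\boldsymbol\xi)\,\mathbf L\operatorname{diag}(\boldsymbol\xi)$ has row sums $\boldsymbol\xi$, so it has the required form. □

*Proof of Lemma 2.* This is the selection argument of Dvoretzky and Rogers [20]. Rescale $\mathbf L$ to $\boldsymbol\Lambda(w)+\mathbf V$, and let $r$ be the rank of $\boldsymbol\Lambda(w)$. The outer products of the vectors

$$\mathbf x_{uv}=\sqrt{w_{uv}}\,\boldsymbol\Lambda(w)^{+/2}(\mathbf 1_u-\mathbf 1_v)$$

sum to a projection of rank $r$.

Suppose $j<r$ independent vectors have been chosen. The squared distances of all the vectors from their span sum to $r-j$, and the squared norms sum to $r$. Some vector, after normalization, therefore has squared distance at least $(r-j)/r$ from the span. Choose it next.

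The $r$ chosen edges form a forest. Reweight them so that their vectors have unit length. The sum of their outer products then has trace $r$, and its determinant on the range is at least $r!/r^r\ge e^{-r}$. The divergence is at most $r$. Adding $\mathbf V$ and applying Lemma 1(2) finishes the proof. □

## B. Proof of Lemma 3

By scaling, assume $a=1$. For $\theta$ uniform on $[0,1]$ and fixed $y,y'\ge0$,

$$\mathbb E_\theta\lfloor y+\theta\rfloor=y,\qquad\Pr\nolimits_\theta\big(\lfloor y+\theta\rfloor\ne\lfloor y'+\theta\rfloor\big)=\min\{1,|y-y'|\}.$$

By conditioning on $\theta$ and using concavity of the square root, it suffices to treat integer-valued $Y$. Let $p_j=\Pr(Y=j)$, and write its mean as $\mu=x^2/3$ with $x\ge0$. We must show

$$G:=1-\sum_jp_j^2\le\sqrt{16\mu/27}=4x/9.$$

Suppose $c_j=(\alpha-\beta j)_+$ is a probability vector with the same mean $\mu$. Then $\sum_jc_jp_j\ge\alpha-\beta\mu=\sum_jc_j^2$, so Cauchy–Schwarz gives $\sum_jp_j^2\ge\sum_jc_j^2$.

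*Case $\mu\le1/3$.* Take $c=(1-\mu,\mu,0,\dots)$. Then $G\le2\mu(1-\mu)$, and the claim follows from $\mu(1-\mu)^2\le4/27$.

*Case $1/3\le\mu\le2/3$.* Take $c=(\frac13+b,\frac13,\frac13-b,0,\dots)$ with $b=(1-\mu)/2$. Then $G\le\frac23-\frac12(1-\mu)^2$. Since $x\ge1$,

$$\frac{4x}9-G\ge\frac{(x-1)^3(x+3)}{18}\ge0.$$

*Case $\mu\ge2/3$.* Let $\psi$ be the density equal to $p_j$ on $[j,j+1)$. Its mean is $\nu=\mu+1/2$. By Cauchy–Schwarz,

$$2\nu\le\int_0^\infty(3\nu-y)_+\,\psi(y)\,dy\le\Big(9\nu^3\sum_jp_j^2\Big)^{1/2}.$$

Hence $G\le1-4/(9\nu)$. This is at most $4x/9$ exactly when $(9-4x)(2x^2+3)\le24$. The left side has derivative $-12(2x-1)(x-1)$, which is negative for $x\ge\sqrt2$, and its value at $\sqrt2$ is $63-28\sqrt2<24$. □
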